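# Ratio of Mediator Probability Weighting with Estimated Weights: The Exact Limit on the Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**
Ratio of mediator probability weighting identifies natural direct and indirect effects without an outcome model, even in the presence of post-treatment covariates. The theorem behind it, due to Hong (2010), takes the treatment and mediator probabilities as known. I extend it to weights computed from the sample when these probabilities follow logistic models with many covariates, and I determine how far the extension can go. Neither sparsity nor a model for the outcome is assumed. Let $h$ be the effective dimension of the mediator model under control. If $h\log n/n$ stays below $4\pi^2$, weights that never use the outcome give root-$n$ consistent and asymptotically normal estimates of both effects. Covariates that enter only the denominator of the weight, including all post-treatment covariates, may number $o(n)$. If $h\log n/n$ stays above $4\pi^2$, no method is uniformly root-$n$ consistent, even in a randomized experiment. The minimax error is then $\exp[-\{\pi+o(1)\}(n\log n/h)^{1/2}]$, and weighting attains this exponent.

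**Key Words**: Bias correction; Causal inference; High-dimensional covariates; Mediation; Minimax risk; Post-treatment covariates; U-statistics.

## 1. Introduction

Suppose we ask whether a training program raises later earnings by moving participants into work. Employment is not randomized. It depends on work history, health and family circumstances, some of which the program itself may change. Administrative records may supply hundreds of such variables. There is often little reason to think that only a few of them matter, and less reason to trust a particular model for earnings.

Hong (2010) proposed a solution that needs no outcome model. Each treated unit is weighted by the probability of its mediator value under control, divided by the probability of that value under treatment. Her Theorem 2 shows that the weighted outcome has the desired counterfactual mean, with post-treatment covariates allowed in the denominator. The ability to handle many covariates is a stated aim of the method. The theorem, however, concerns the true probabilities. Once they are estimated the identity fails, and the resulting bias can dominate the standard error well before the number of covariates approaches the sample size.

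I prove a version of the theorem for estimated weights. Under logistic models for the treatment and for a discrete mediator, I construct weights for which the identity holds up to an explicit, rapidly decreasing error, whatever the outcome regression may be. The weighted mean has the same first-order behavior as the usual estimator has in fixed dimension. I then show that the result cannot be improved. Root-$n$ estimation becomes impossible at effective dimension $4\pi^2n/\log n$, and beyond that point no estimator has a better exponent than weighting. The constant comes from the poles of the logistic function at $\pm i\pi$. The reciprocal of the logistic function has no poles, so it is the numerator of the weight that sets the limit.

Section 2 gives the notation, Hong's theorem and the models. Section 3 discusses earlier work. Section 4 constructs the weights, states the two theorems and describes inference and computation. Section 5 lists what remains open. The proofs are in the appendices.

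## 2. Natural Direct and Indirect Effects with Many Covariates

### 2·1 Notation

We observe $n$ independent copies of $O=(X,A,L,Z,Y)$ with law $P$. Here $X$ holds the pretreatment covariates, $A$ is a binary treatment, $L$ holds the post-treatment covariates and $Y$ is the outcome. The mediator $Z=(Z^{(1)},\dots,Z^{(M)})$ has a fixed number $M$ of binary components; Hong's illustration has $M=1$. The potential values are $L_a$, $Z_a$ and $Y_{az}$, with $L=L_A$, $Z=Z_A$ and $Y=Y_{AZ_A}$. Put
$$\psi=E(Y_{1Z_0}).$$
The natural direct effect is $\psi-E(Y_{0Z_0})$, and the natural indirect effect is $E(Y_{1Z_1})-\psi$.

I write $Qf$ for the integral of $f$ against a measure $Q$, $\|\cdot\|$ for the norm of $L^2(P)$, and $|\cdot|$ for Euclidean and operator norms. The logistic function is $\sigma(t)=1/(1+e^{-t})$.

### 2·2 The Weight When the Probabilities Are Known

Assumption 1 (Identification). For all $a,a',z$:

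- $0<pr(A=a\mid X)<1$ and $0<pr(Z_a=z\mid A,X,L_a)<1$;
- $Z_a\amalg A\mid X$ and $Y_{aZ_{a'}}\amalg A\mid X$;
- $Y_{az}\amalg Z_{a'}\mid A=a,X,L_a$;
- if $a'\ne a$, then $Z_{a'}\amalg L_a\mid A=a,X$.

These are the conditions of Hong's (2010) Theorem 2, which states that
$$\psi=E(AwY),\qquad w=\frac{q^{(0)}(Z\mid X)}{q^{(1)}(Z\mid X,L)\;pr(A=1\mid X)}.\tag{1}$$
Here $q^{(a)}$ is the conditional probability function of the mediator in arm $a$. Her Theorem 1 is the case without $L$. The mean $E(Y_{aZ_a})$ is obtained by weighting arm $a$ by $1/pr(A=a\mid X)$.

### 2·3 Models for the Treatment and the Mediator

There are $2M+1$ regressions. Regression $j$ has a sign $S_j$ as its response, applies to units with $I_j=1$, and uses a vector $V_j\in\mathbb R^{d_j}$ of known functions of the history. With $l=1,\dots,M$, they are as follows.

| $j$ | $I_j$ | $S_j$ | History |
|---|---|---|---|
| $0$ | $1$ | $2A-1$ | $X$ |
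| $l$ | $1-A$ | $2Z^{(l)}-1$ | $X,Z^{(1)},\dots,Z^{(l-1)}$ |
| $M+l$ | $A$ | $2Z^{(l)}-1$ | $X,L,Z^{(1)},\dots,Z^{(l-1)}$ |

Assumption 2 (Logistic probabilities). Given $I_j=1$ and the history, $S_j=1$ with probability $\sigma(V_j^\top\theta_j)$.

Let $\mathcal N=\{1,\dots,M\}$ index the regressions in the numerator. Put $t_j(b)=S_jV_j^\top b_j$ and $t_j=t_j(\theta)$. For a treated unit,
$$w=\prod_{j\in\mathcal N}\sigma(t_j)\prod_{j\notin\mathcal N}(1+e^{-t_j}).\tag{2}$$
The score and the information of regression $j$ are
$$U_j=I_jS_jV_j\sigma(-t_j),\qquad J_j=P(U_jU_j^\top)=P\{I_j\sigma'(t_j)V_jV_j^\top\}.$$

Assumption 3 (Regularity). For a known $\kappa\ge2$, every $j$ and every unit vector $v$,
$$E\exp\{(v^\top V_j)^2/\kappa^2\}\le2,\quad E\{I_j(v^\top V_j)^2\}\ge1/\kappa,\quad|\theta_j|\le\kappa,\quad E\exp(|Y|/\kappa)\le2.$$

Assumption 4 (Dimensions). For $j\notin\mathcal N$, $d_j\le d$. For $j\in\mathcal N$, $d_j\le h$ and
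$$pr(V_j^\top J_j^{-1}V_j>x)\le e^{-\sqrt x}\quad\text{for all }x\ge h.$$

Let $\mathcal P(d,h)$ be the class of laws satisfying Assumptions 1–4. The covariate distribution is unknown, the outcome regression is unrestricted apart from the tail condition, and the probabilities need not be bounded away from zero.

I call $h$ the effective dimension, since $h/n$ bounds the asymptotic variance of a fitted logit for nearly all units. Under Assumption 3, a constant multiple of $\max_{j\in\mathcal N}d_j$ is always a valid $h$. Indeed, the eigenvalues of $J_j$ are bounded away from zero (Appendix 1), and a net argument gives $pr(|V_j|^2>x)\le2\cdot5^{d_j}e^{-x/(4\kappa^2)}$.

Throughout,
$$d\ge1,\qquad h\ge n/\log n,\qquad d+h=o(n).\tag{3}$$
The classes increase with $h$, so smaller models are covered by taking $h=n/\log n$. Constants $c,C$ depend only on $\kappa$, $M$ and the number of folds introduced below, unless a subscript shows otherwise.

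## 3. Existing Approaches

### 3·1 Weighting Estimators of Natural Effects

The usual procedure fits logistic regressions and substitutes the fitted probabilities into (1). Bein et al. (2018) derived its large-sample variance in fixed dimension. Hsu, Huber and Lai (2019) obtained root-$n$ weighting estimators with series logit fits under smoothness conditions. Multiply robust estimators (Tchetgen Tchetgen & Shpitser, 2012), double machine learning (Farbmacher et al., 2022) and augmented balancing weights (Kawato, 2025) control the error through products of errors in the weights and in the outcome regression. With an unrestricted outcome regression the second factor need not shrink, a difficulty that goes back to Robins and Ritov (1997).

Other work concerns Assumption 1 itself. Hong, Yang and Qin (2023) give a sensitivity analysis for post-treatment confounding. Without the independence conditions across treatment arms, the right side of (1) can still be read as a randomized interventional mean (VanderWeele, Vansteelandt & Robins, 2014). My results concern that observed-data quantity and apply under either reading.

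### 3·2 Bias Correction When the Dimension Grows

The closest work I know with an unrestricted outcome is that of Su, Mou, Ding and Wainwright (2023), on total effects with a logistic propensity score. They show that substituting fitted probabilities fails in general beyond dimension $n^{1/2}$. Their corrected estimator is asymptotically normal up to dimension $n^{2/3}$, apart from lower-order factors. Lin et al. (2024) reach the same order with the jackknife.

Corrections of higher order by U-statistics come from Robins, Li, Tchetgen and van der Vaart (2008); see also Zhou, Li and Zhang (2021). Chang and Kuchibhotla (2026) combine an independent pilot estimate with corrections of order about $\log n$. For infinitely smooth functionals of a mean, their theory allows effective dimension $o(n/\log^2n)$ at best. My estimator shares this outline. I know of no earlier result that locates the limiting dimension for (1), or gives the minimax error beyond it.

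Several other ideas are borrowed. Stefanski (1989) showed that unbiased estimation of a function of a normal mean requires an entire function, which excludes the logistic. Balancing a frequency cutoff against a growing variance is standard in deconvolution (Butucea & Tsybakov, 2008). My estimating equation is a reweighted form of the exponential loss of Friedman, Hastie and Tibshirani (2000). The variance calculation uses Bargmann's (1961) complex Gaussian norm, and the lower bound uses the entropy argument of Efroimovich (1979).

## 4. Ratio of Mediator Probability Weighting with Estimated Weights

### 4·1 Adjustment for Many Pretreatment and Post-Treatment Covariates

The idea is to approximate $w$ by a polynomial in population moments, because such a polynomial has an exactly unbiased estimator. Fix an integer $K\ge3$, and set
$$\gamma=1-2/K,\qquad B=\gamma(n\log n/h)^{1/2},\qquad D=\lceil C_0\log n\rceil,$$
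where $C_0$ is a sufficiently large constant. Divide the sample into $K$ equal folds, discarding fewer than $K$ units if necessary. For the units in fold $k$, the next fold in cyclic order is the *pilot sample*, and the remaining $m=\gamma n$ units are the *training sample*.

*Pilot fit.* Let $\tilde\theta_j$ maximize the logistic likelihood of regression $j$ in the pilot sample over $|b|\le\kappa$. Define
$$g_j(O;b)=I_jS_jV_j\,\sigma(-S_jV_j^\top\tilde\theta_j)\exp\{-S_jV_j^\top(b-\tilde\theta_j)/2\}.$$
This function is entire in $b$. It also satisfies $Pg_j(\theta_j)=0$ for every pilot value, because
$$\sigma(t)\sigma(-\tilde t)e^{-(t-\tilde t)/2}=\{4\cosh(t/2)\cosh(\tilde t/2)\}^{-1}$$
is unchanged when both $t$ and $\tilde t$ change sign.

*Removing the poles.* The classical sine transform of $1/\sinh$ gives, for real $t$,
$$\sigma(t)=\frac12+\int_0^\infty\frac{\sin(\xi t)}{\sinh(\pi\xi)}\,d\xi=\int k(\xi,t)\,\rho(d\xi).\tag{4}$$
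Here $\rho$ is Lebesgue measure on $(0,\infty)$ plus a unit mass at zero, $k(0,t)=1/2$, and $k(\xi,t)=\sin(\xi t)/\sinh(\pi\xi)$ for $\xi>0$. Replace (2) by the entire function
$$w_B(t)=\prod_{j\notin\mathcal N}(1+e^{-t_j})\int_{|\xi|\le B}\prod_{j\in\mathcal N}k(\xi_j,t_j)\,\rho^{\otimes M}(d\xi).$$

*Expanding in moments.* For a measure $Q$, let $u_j(\lambda)$ be the formal power series without constant term that solves
$$u_j=\lambda T_j(u_j),\qquad T_j(u)=u+\kappa^{-2}Qg_j(\tilde\theta_j+u).\tag{5}$$
By induction, its coefficient of $\lambda^r$ is a polynomial of degree at most $r$ in the $Q$-means of $g_j$ and its derivatives at $\tilde\theta_j$. Put $b(\lambda)=\tilde\theta+u(\lambda)$. For a power series $G$, let $[G]_D$ be the sum of its coefficients of $\lambda^0,\dots,\lambda^D$. Then
$$w_D(O;Q)=\big[w_B\{t(b(\lambda))\}\big]_D$$
is a polynomial of degree at most $D$ in those means.

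*Unbiased estimation.* In $w_D(O_i;Q)$, replace each monomial $(Qf_1)\cdots(Qf_r)$ by the average of $f_1(O_{i_1})\cdots f_r(O_{i_r})$ over distinct training units $i_1,\dots,i_r$. Call the result $\hat W_i$. No outcome has been used. The estimator is
$$\hat\psi=n^{-1}\sum_{i=1}^nA_i\hat W_iY_i.$$

To describe its behavior, let $f=AwY$ and $\mu_j=P(\partial f/\partial\theta_j)$, and define
$$\varphi_1=\sum_j\mu_j^\top J_j^{-1}U_j,\qquad\varphi=f-\psi+\varphi_1,\qquad\beta=B^{3M}e^{-\pi B}.$$
The function $\varphi$ is the influence function that the usual two-step estimator has in fixed dimension.

THEOREM 1. Assume (3). For all large $n$ and every law in $\mathcal P(d,h)$, there are events $\mathcal E_1,\dots,\mathcal E_K$ of probability at least $1-Ce^{-\sqrt n}$, each determined by the corresponding pilot sample, with the following properties.

(a) For every unit $i$ in fold $k$,
$$\big|E(A_i\hat W_iY_i\mid\mathcal E_k)-E(Y_{1Z_0})\big|\le C(\beta+n^{-1}).$$

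(b) With $\mathcal E=\bigcap_k\mathcal E_k$,
$$\Big(E\Big[1_{\mathcal E}\Big\{\hat\psi-\psi-\frac1n\sum_{i=1}^n\varphi(O_i)\Big\}^2\Big]\Big)^{1/2}\le C\Big\{\beta+\frac{(d+h)^{1/2}}n\Big\}.$$

For $E(Y_{aZ_a})$, apply the construction to the weight $1+e^{-t_0}$ in arm $a$. The same statements then hold with $\beta=0$.

Appendix 1 gives the proof. Part (a) is identity (1) with a weight that the analyst can compute from the data. Part (b) shows that correcting the weights costs nothing to first order whenever $\beta=o(n^{-1/2})$.

### 4·2 The Largest Number of Covariates

Define the minimax error
$$R_n=\inf_{\check\psi}\sup_{\mathcal P(d,h)}\big[E\min\{(\check\psi-\psi)^2,1\}\big]^{1/2}.$$
The infimum covers all estimators, including those that model the outcome.

THEOREM 2. Under (3),
$$\log R_n=-\{1+o(1)\}\min\Big\{\tfrac12\log n,\ \pi\Big(\frac{n\log n}h\Big)^{1/2}\Big\}.\tag{6}$$

(a) If $\limsup h\log n/n<4\pi^2$, then $R_n$ is of exact order $n^{-1/2}$. For every sufficiently large fixed $K$, uniformly over $\mathcal P(d,h)$,
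$$n^{1/2}(\hat\psi-\psi)=n^{-1/2}\sum_{i=1}^n\varphi(O_i)+o_p(1).$$

(b) If $\liminf h\log n/n>4\pi^2$, no estimator is uniformly root-$n$ consistent. This remains so if the treatment is randomized, there are no post-treatment covariates, $|Y|\le1$, $w\le4$, and the covariates are known to be standard normal.

All these statements also hold for the natural direct effect and for the natural indirect effect, with the corresponding differences of estimators and of influence functions.

Appendix 2 gives the proof. The estimator $\hat\psi$ attains the exponent in (6) up to the factor $\gamma$, which can be taken arbitrarily close to one.

If $h=xn/\log n$ with $x>4\pi^2$, the best error is $n^{-\pi/\sqrt x+o(1)}$. If $h\log n/n\to\infty$, the error decreases more slowly than every power of $n$. The dimension $d$ does not appear in (6), so post-treatment covariates can be far more numerous than the covariates in the numerator. As an example, take a balanced experiment with standard normal covariates and small coefficients. Then $h$ is about eight times the number of covariates in the control-arm mediator model, and the limit on that number is $\pi^2n/(2\log n)$.

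### 4·3 Analytic Procedure

The analyst computes three sets of weights, one each for $E(Y_{0Z_0})$, $E(Y_{1Z_0})$ and $E(Y_{1Z_1})$. Differences of the weighted means estimate the two effects.

For a standard error, fit $\tilde\theta$ in one fold. Estimate $\mu_j$ and $J_j$ by sample averages at $\tilde\theta$ in a second fold. Substitute these into $f+\varphi_1$, or into the relevant difference of such functions, and take the sample variance in a third fold. Under Theorem 2(a), the resulting Wald intervals have uniformly correct limiting coverage, provided the variance of the influence function is bounded away from zero.

Averaging over all tuples of training units is expensive. A randomized version uses a number of arithmetic operations that is polynomial in $n$, given the pilot fits and the derivatives of $w_B$ at the pilot logits. It also satisfies Theorems 1 and 2. Appendix 3 proves the claims of this subsection.

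## 5. Conclusion

Hong's identity survives estimation of the weights with nearly as many covariates as observations, and still needs no outcome model. Root-$n$ inference is available below effective dimension $4\pi^2n/\log n$. Above that dimension the difficulty lies in the natural effects themselves. In the experiments used for the lower bound, the total effect is known to be zero, yet its two components cannot be estimated at the usual rate.

The results have limits. They retain Assumption 1 and require correct logistic models, together with known bounds $\kappa$ and $h$. The corrected weights can be negative. The threshold is asymptotic, the polynomial running time may have high degree, and I have not studied finite-sample performance. At $h\log n/n\to4\pi^2$ only the exponent (6) is determined. Continuous mediators and a data-driven choice of $B$ are natural next problems.

## Appendix 1
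## Proof of Theorem 1

Put $s=\{(d+h)/n\}^{1/2}$. Let $s_j=(h/n)^{1/2}$ for $j\in\mathcal N$ and $s_j=s$ otherwise. For large $n$, $d_j+\sqrt n\le2ns_j^2$. Assumption 3 implies that, for complex $v$ and fixed $p$,
$$E\exp|v^\top V_j|\le Ce^{C|v|^2},\qquad(E|v^\top V_j|^p)^{1/p}\le C_p|v|.\tag{7}$$
I use these bounds with Hölder's inequality throughout. The standard concentration inequalities invoked below can be found in Vershynin (2018).

**Step 1: the pilot.** By the Paley–Zygmund inequality, there are $c_1,c_2>0$ such that $pr(I_j=1,|v^\top V_j|\ge c_1)\ge2c_2$ for all unit $v$. Choose $C_1$ so that $pr(|b^\top V_j|>C_1)\le c_2$ whenever $|b|\le\kappa$. The events
$$\{I_j=1,\ |v^\top V_j|\ge c_1,\ |b^\top V_j|\le C_1\}$$
then have probability at least $c_2$. Taking $b=\theta_j$ shows that $J_j\succeq c\,\mathrm{Id}$. Also $J_j\preceq(\kappa^2/4)\mathrm{Id}$.

These events form a class of Vapnik–Chervonenkis dimension at most $Cd_j$. With probability at least $1-Ce^{-\sqrt n}$, their pilot frequencies are therefore all at least $c_2-Cs_j\ge c_2/2$. In that case the average log likelihood is strongly concave on $|b|\le\kappa$, with modulus bounded below. Its gradient at $\theta_j$ is a mean of independent centered sub-Gaussian vectors, and has norm at most $Cs_j$ with the same probability. Hence
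$$|\tilde\theta_j-\theta_j|\le Cs_j\quad\text{for all }j.$$
Let $\mathcal E_k$ be this event. Until the end of Step 6, I condition on a pilot sample in $\mathcal E_k$.

**Step 2: comparison with complex Gaussian noise.** Consider the finite-dimensional space spanned by $\varphi_1$ and the coordinates of all $g_j$ and their derivatives of order at most $D$ at $\tilde\theta_j$. Let $e=(e_1,e_2,\dots)$ be a real orthonormal basis of it in $L^2(P)$. Let the $\zeta_i$ be independent circular complex normal variables with $E|\zeta_i|^2=1$. Define
$$\mathbb Gv=\sum_i\zeta_iP(e_iv),\qquad\tau^2=(m-D)^{-1},\qquad Q=P+\tau\mathbb G.$$
Thus $Q$ is a random complex measure with $Qe=Pe+\tau\zeta$. Bessel's inequality gives $E|\mathbb Gv|^2\le\|v\|^2$.

LEMMA 1. Let $\Phi$ be a polynomial of degree at most $D$ in the moments of $e$, with values in a Hilbert space. Let $\hat\Phi$ be its U-statistic in the training sample, formed as in Section 4·1. Then $E\hat\Phi=\Phi(P)$ and, for every constant $x$,
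$$E\|\hat\Phi-\Phi(P)\|^2\le\min\big\{E\|\Phi(Q)-x\|^2,\ \tau^2E\|\nabla\Phi(Q)\|^2\big\}.$$

*Proof.* Expand $\Phi(Q)=\sum_rc_r[(Qe-Pe)^{\otimes r}]$ with symmetric tensors $c_r$. Write $\|c_r\|^2$ for the sum of the squared norms of the entries. By multilinearity, $\hat\Phi$ is the sum of the U-statistics with kernels
$$c_r[\{e(O_1)-Pe\}\otimes\cdots\otimes\{e(O_r)-Pe\}].$$
For $r\ge1$ these are degenerate and mutually orthogonal. The covariance matrix of $e$ is at most the identity, so
$$E\|\hat\Phi-\Phi(P)\|^2\le\sum_{r\ge1}\binom mr^{-1}\|c_r\|^2\le\sum_{r\ge1}r!\,\tau^{2r}\|c_r\|^2.$$
Distinct monomials in $\zeta$ are orthogonal, and $E|\zeta_i|^{2r}=r!$. The last sum therefore equals $E\|\Phi(Q)-\Phi(P)\|^2$, and $E\Phi(Q)=\Phi(P)$. This gives the first bound. In the same way, $\tau^2E\|\nabla\Phi(Q)\|^2=\sum_rr\cdot r!\,\tau^{2r}\|c_r\|^2$, which gives the second. □

Let $\mathcal G$ be the event that, for all $j$,
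$$\tau|\mathbb Gg_j(\tilde\theta_j)|+\tau\sup_{|u|\le1}|\mathbb G\,\partial g_j(\tilde\theta_j+u)|\le Cs_j,$$
where $u$ is complex. Consider the process $\mathbb G\{v^\top\partial g_j(\tilde\theta_j+u)v'\}$, indexed by three complex unit balls. By (7), its real and imaginary parts are Gaussian processes with bounded variance and with increments that are Lipschitz in $L^2$. The index set has real dimension $6d_j$. Dudley's bound and Gaussian concentration show that the supremum is at most $C(d_j^{1/2}+n^{1/4})$, except with probability $Ce^{-\sqrt n}$. The first term is handled likewise. Thus $pr(\mathcal G^c)\le Ce^{-\sqrt n}$.

A real polynomial of degree at most $D$ in Gaussian variables has $L^4$ norm at most $3^{D/2}$ times its $L^2$ norm (Janson, 1997, Theorem 5.10). Apply this to each coordinate and use Minkowski's inequality. For every Hilbert-valued polynomial $\Psi(\zeta)$ of degree at most $D$, we get $(E\|\Psi\|^4)^{1/2}\le3^DE\|\Psi\|^2$. For large $n$, $3^Dpr(\mathcal G^c)^{1/2}\le1/2$. The Cauchy–Schwarz inequality then gives
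$$E\|\Psi\|^2\le2E(1_{\mathcal G}\|\Psi\|^2).\tag{8}$$
It therefore suffices to study $Q$ on $\mathcal G$.

**Step 3: convergence of the series.** We have
$$J_j=\tfrac12P\{I_jV_jV_j^\top\sigma(-t_j)\},\qquad\partial g_j(b)=-\tfrac12I_jV_jV_j^\top\sigma(-S_jV_j^\top\tilde\theta_j)e^{-S_jV_j^\top(b-\tilde\theta_j)/2}.$$
By (7) and $Pg_j(\theta_j)=0$, the following hold on $\mathcal G$ for $|u|\le1$:
$$|Qg_j(\tilde\theta_j)|\le Cs_j,\qquad|Q\,\partial g_j(\tilde\theta_j+u)+J_j|\le C(|u|+s_j).\tag{9}$$
By Step 1, $|\mathrm{Id}-\kappa^{-2}J_j|\le1-3c_0$ for some $c_0>0$. For any fixed $C_2$ and large $n$, it follows that $|\partial T_j|\le1-2c_0$ on the ball $|u|\le C_2s_j$.

Choose $C_2$ large. For all $|\lambda|\le1+c_0$, the map $\lambda T_j$ then sends this ball into itself and is a contraction with constant $1-c_0$. Its fixed point is a uniform limit of holomorphic iterates. So it is holomorphic in $|\lambda|<1+c_0$, and its Taylor series is the solution of (5). On this disc,
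$$|b_j(\lambda)-\theta_j|\le Cs_j,\qquad|(\mathrm{Id}-\lambda\,\partial T_j)^{-1}|\le C.\tag{10}$$
Put $\theta^*=b(1)$ and $\delta=\theta^*-\theta$. Then $Qg_j(\theta_j^*)=0$.

The point $\zeta=0$ belongs to $\mathcal G$. There $Q=P$, and uniqueness of the fixed point gives $\theta^*=\theta$. In general, integrate $Q\,\partial g_j$ along the segment from $\theta_j$ to $\theta_j^*$ and use (9). This yields
$$\delta_j=\tau J_j^{-1}\mathbb Gg_j(\theta_j)+r_j,\qquad|r_j|\le Cs_j^2.\tag{11}$$

**Step 4: bounds on the weight.** For complex $t$ and $i=0,1,2$,
$$|\partial_t^ik(\xi,t)|\le C(1+|t|)(1+\xi)^2e^{-\pi\xi+\xi|\operatorname{Im}t|}.$$
Also $\sum_j\xi_j\ge|\xi|$. Hence $w_B$ and its partial derivatives of order at most two are bounded by $C\exp(\sum_j|t_j|)\,N(\operatorname{Im}t)$, where
$$N(y)=\int_{|\xi|\le B}(1+|\xi|)^{2M}\exp\Big(-\pi|\xi|+\sum_{j\in\mathcal N}\xi_j|y_j|\Big)\rho^{\otimes M}(d\xi).\tag{12}$$
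For real $t$, integrate instead over $|\xi|>B$. This bounds $w-w_B$ and its first derivatives by $C\beta\exp(\sum_j|t_j|)$. Define $F(b)=AYw_B\{t(b)\}$, a holomorphic function with values in $L^2(P)$. Then
$$\|F(\theta)-f\|+\sum_j|P\partial_jF(\theta)-\mu_j|\le C\beta,\qquad|\mu_j|\le C.\tag{13}$$

Since $N(y)\le C\exp(B\sum_{j\in\mathcal N}|y_j|)$ and $B^2h/n\le\log n$, (7) and (10) give, on $\mathcal G$,
$$\|F(b(\lambda))\|+\sum_j|P\partial_jF(b(\lambda))|\le n^C\qquad(|\lambda|<1+c_0).\tag{14}$$
Let $F_D(Q)=AYw_D(O;Q)=[F(b(\lambda))]_D$. Apply Cauchy's estimate on $|\lambda|=1+c_0/2$. If $C_0$ is large enough, then
$$\|F_D(Q)-F(\theta^*)\|\le n^{-1}\ \text{ on }\mathcal G,\qquad\|F_D(P)-F(\theta)\|\le n^{-1}.\tag{15}$$
By Lemma 1, $E(A_i\hat W_iY_i\mid\text{pilot})=PF_D(P)$. Together with (1), (13) and (15), this proves part (a).

**Step 5: the sharp bound at $\lambda=1$.** For a function $H$ of $\zeta$ and an independent observation $O$, write $\|H\|_{*,q}=\{E(1_{\mathcal G}|H|^q)\}^{1/q}$. Fix $2<q<q_1<2/\gamma$. I claim that, for large $n$ and all $|\xi|\le B$,
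$$\Big\|\exp\sum_{j\in\mathcal N}\xi_j|\operatorname{Im}V_j^\top\delta_j|\Big\|_{*,q}\le C\exp\Big(\frac{|\xi|^2\log n}{2B^2}\Big).\tag{16}$$

First consider the event that $V_j^\top J_j^{-1}V_j>h$ for some $j\in\mathcal N$. It has probability at most $Me^{-\sqrt h}$. By (7), (10) and the Cauchy–Schwarz inequality, it contributes at most $n^Ce^{-\sqrt h/(2q)}=o(1)$.

Now fix an observation outside this event. The scores $U_j$, $j\in\mathcal N$, are martingale differences and hence orthogonal. Moreover $\|v^\top\{g_j(\theta_j)-U_j\}\|\le Cs|v|$. So the second moment matrix of the stacked real vectors $g_j(\theta_j)$ is at most $\{1+o(1)\}\operatorname{diag}(J_j)$. For any choice of signs, the variable
$$\sum_{j\in\mathcal N}\pm\xi_j\operatorname{Im}\{\tau V_j^\top J_j^{-1}\mathbb Gg_j(\theta_j)\}$$
is therefore centered normal with variance at most $\{1+o(1)\}\tau^2h|\xi|^2/2$. Sum the moment generating functions over the $2^M$ choices of signs. The leading terms in (11) thus contribute a factor whose $L^{q_1}$ norm is at most
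$$C\exp[\{1+o(1)\}q_1\tau^2h|\xi|^2/4].$$
By (7), the remainders $r_j$ contribute a factor whose norm $\|\cdot\|_{*,p}$ is at most $C_p\exp(C_p|\xi|^2h^2/n^2)$, for every fixed $p$. Combine the two factors by Hölder's inequality. We have $h/n\to0$, $n\tau^2\to1/\gamma$ and $q_1<2/\gamma$. The total exponent is therefore eventually at most $|\xi|^2h/(2\gamma^2n)=|\xi|^2\log n/(2B^2)$. This proves (16).

The function $x\mapsto-\pi x+x^2\log n/(2B^2)$ is at most $-\pi x/2$ for $0\le x\le\pi B^2/\log n$, and is increasing beyond that point. At $x=B$ it equals $-\pi B+\frac12\log n$. Minkowski's inequality in (12) now gives
$$\|N(\operatorname{Im}t(\theta^*))\|_{*,q}\le C\Lambda,\qquad\Lambda=1+n^{1/2}\beta.$$

Let $v$ denote $w_B$ or one of its first partial derivatives. Integrating along the segment from $t(\theta)$ to $t(\theta^*)$ gives
$$|v\{t(\theta^*)\}-v\{t(\theta)\}|\le CN(\operatorname{Im}t(\theta^*))\,e^{\sum_j(|t_j|+|V_j^\top\delta_j|)}\sum_j|V_j^\top\delta_j|.$$
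On $\mathcal G$, the exponential factor and $Y$ have bounded moments of every order. The last factor has $L^p$ norm at most $C_ps$. Since $q>2$, the $\|\cdot\|_{*,2}$ norm of $Y$ times the left side is at most $Cs\Lambda$. Note that $\partial_jF=AYS_jV_j\,\partial w_B/\partial t_j$. Applying the Cauchy–Schwarz inequality to each unit linear combination of its coordinates, we obtain
$$E\Big[1_{\mathcal G}\Big\{\|F(\theta^*)-F(\theta)\|^2+\sum_j|P\partial_jF(\theta^*)-P\partial_jF(\theta)|^2\Big\}\Big]\le Cs^2\Lambda^2.\tag{17}$$

**Step 6: the linear expansion.** Let $\hat F$ be the U-statistic of $F_D$, so that $\hat F(O_i)=A_i\hat W_iY_i$. Lemma 1, (8), (15) and (17) give
$$E\|\hat F-F_D(P)\|^2\le E\|F_D(Q)-F(\theta)\|^2\le Cs^2\Lambda^2.\tag{18}$$

Next consider the scalar polynomial $\Phi(Q)=PF_D(Q)-Q\varphi_1$. Differentiate (5) with respect to the moment $Qe_i$, that is, in the direction of the measure $e_i\,dP$. The $i$th partial derivative of $\Phi$ is $P\{e_i([\Gamma]_D-\varphi_1)\}$, where
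$$\Gamma(\lambda)=\lambda\kappa^{-2}\sum_j\{P\partial_jF(b(\lambda))\}^\top(\mathrm{Id}-\lambda\,\partial T_j)^{-1}g_j(O;b_j(\lambda)).$$
By Bessel's inequality, $|\nabla\Phi(Q)|\le\|[\Gamma]_D-\varphi_1\|$. On $\mathcal G$, (10) and (14) give $\|\Gamma(\lambda)\|\le n^C$. Increasing $C_0$ if necessary, we get $\|[\Gamma]_D-\Gamma(1)\|\le n^{-1}$. At $\lambda=1$,
$$\Gamma(1)=\sum_j\{P\partial_jF(\theta^*)\}^\top\{-Q\,\partial g_j(\theta_j^*)\}^{-1}g_j(O;\theta_j^*).$$
The inverse matrix is within $Cs$ of $J_j^{-1}$, by (9). Also $\|v^\top\{g_j(\theta_j^*)-U_j\}\|\le Cs|v|$ for every $v$. Hence
$$\|\Gamma(1)-\varphi_1\|\le Cs+C\sum_j|P\partial_jF(\theta^*)-\mu_j|.$$
Let $\mathbb P^{\rm tr}$ be the empirical measure of the training sample. Use the gradient bound in Lemma 1, together with (8), (13), (17) and $P\varphi_1=0$. The result is
$$E\{P\hat F-PF_D(P)-\mathbb P^{\rm tr}\varphi_1\}^2\le C(s\Lambda+\beta)^2/n.\tag{19}$$

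Let $\mathbb P_k$ be the empirical measure of fold $k$. Then
$$\begin{aligned}\mathbb P_k\hat F-\mathbb P_kf-\mathbb P^{\rm tr}\varphi_1={}&(\mathbb P_k-P)(\hat F-f)\\&+\{P\hat F-PF_D(P)-\mathbb P^{\rm tr}\varphi_1\}+P\{F_D(P)-f\}.\end{aligned}$$
Fold $k$ is independent of $\hat F$. By (13), (15) and (18), the first term has root mean square at most $C(s\Lambda+\beta)n^{-1/2}$. The second obeys the same bound by (19). The third is at most $C(\beta+n^{-1})$. The total is at most $C(\beta+sn^{-1/2})$.

Finally, average over $k$. Each unit lies in one evaluation fold and in $K-2$ training samples. The averages of $\mathbb P_k$ and of $\mathbb P^{\rm tr}$ therefore both equal the empirical measure of the whole sample. Minkowski's inequality and $\mathcal E\subset\mathcal E_k$ give part (b).

For $E(Y_{aZ_a})$ the numerator is empty. The same proof applies with $1(A=a)$ in place of $A$, and with $w_B=w$, $N=\Lambda=1$ and $\beta=0$. □

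## Appendix 2
## Proof of Theorem 2

**Step 1: upper bounds and the parametric lower bound.** By (7), $\|\varphi\|\le C$. Theorem 1 therefore gives $R_n\le C(n^{-1/2}+\beta)$. Since $B\to\infty$,
$$\log\beta=-\{\pi\gamma+o(1)\}(n\log n/h)^{1/2}.$$
As $K$ is arbitrary, this proves the upper bound in (6). In case (a), choose $K$ so that $\limsup h\log n/n<4\pi^2\gamma^2$. Then $\beta=o(n^{-1/2})$, and Theorem 1(b) gives the stated expansion. The last assertion of Theorem 1 extends these conclusions to both natural effects.

For the lower bounds I use the following experiments. The treatment is a fair coin independent of $X$, and there is no $L$. All components of $Z_0$ and $Z_1$ are fair coins, except for $Z_0^{(1)}$. Regressions with a fair coin as response have $V_j=1$ and $\theta_j=0$. The outcomes are signs, with
$$E(Y_{0z}\mid X)=0,\qquad E(Y_{1z}\mid X)=(2z^{(1)}-1)\,y(X)$$
for a function $y$ to be chosen. All these variables are independent given $X$, so Assumption 1 holds, and $w\le4$. Also $E(Y_{0Z_0})=E(Y_{1Z_1})=0$. The natural effects are thus $\psi$ and $-\psi$, and it suffices to treat $\psi$.

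First take $pr(Z_0^{(1)}=1\mid X)=\sigma(1)$ and $y=\pm n^{-1/2}$. The two sampling laws have bounded Kullback–Leibler divergence, and their values of $\psi$ differ by a constant multiple of $n^{-1/2}$. Le Cam's two-point bound gives $R_n\ge cn^{-1/2}$.

**Step 2: a difficult family.** Fix $0<\epsilon<1/4$, and set
$$p=\Big\lfloor\frac h{8(1+\epsilon)}\Big\rfloor,\quad v=\frac{8p}{\epsilon n},\quad\varrho_0^2=\frac{8pe^{-2\epsilon}}{(1+\epsilon)n},\quad\nu^2=\frac{\log n}{(1-\epsilon)\varrho_0^2},\quad\alpha=\frac1{\log n}.$$
By (3), $v\to0$. Let $X=V_1$ be standard normal in $\mathbb R^p$. For $\theta\in\mathbb R^p$ and $\omega=\pm1$, put
$$pr(Z_0^{(1)}=1\mid X)=\sigma(\theta^\top X),\qquad y(X)=\omega\alpha\sin(\nu\theta^\top X).$$
Let $\Theta=\{\theta:v/2\le|\theta|^2\le2v\}$.

For large $n$, these laws belong to $\mathcal P(d,h)$ whenever $\theta\in\Theta$. Assumptions 2 and 3 are immediate. To check Assumption 4, note that $(1-t^2/4)/4\le\sigma'(t)\le1/4$. Hence, for every $\theta$,
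$$\tfrac18(1-|\theta|^2)\,\mathrm{Id}\preceq J_1\preceq\tfrac18\mathrm{Id}.$$
For $\theta\in\Theta$ and $x\ge h$, the event $X^\top J_1^{-1}X>x$ then implies $|X|^2>(1+\epsilon/2)px/h$. The chi-squared tail bound gives this a probability of at most $e^{-c_\epsilon x}\le e^{-\sqrt x}$.

Put $u=|\theta|^2$. By (4),
$$\omega\psi=\alpha E[\{2\sigma(\theta^\top X)-1\}\sin(\nu\theta^\top X)]=\alpha\int_0^\infty\frac{e^{-u(\xi-\nu)^2/2}-e^{-u(\xi+\nu)^2/2}}{\sinh(\pi\xi)}\,d\xi.$$
The integrand is positive. On $\Theta$ we have $u\to0$ and $u\nu^2\to\infty$. Keeping only $\nu\le\xi\le\nu+1$ gives
$$\omega\psi\ge\Delta,\qquad\Delta=c\,\alpha e^{-\pi\nu}.\tag{20}$$
It remains to show that the sign $\omega$ cannot be recovered.

**Step 3: the control units leave $\theta$ uncertain.** Give $\omega$ a uniform prior. Independently, give $\theta$ the normal prior density $f_0$ with mean zero and covariance $(v/p)\mathrm{Id}$. Let $\mathcal C$ consist of all treatment indicators and the full records of the control units. Its law does not involve $\omega$. Write $f_{\mathcal C}$ for the posterior density of $\theta$.

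Stam's (1959) inequality, equivalently the logarithmic Sobolev inequality (Lieb & Loss, 2001, Theorem 8.14), states that a smooth probability density $g$ on $\mathbb R^p$ satisfies
$$\int g\log g\le\frac p2\log\Big(\frac1{2\pi ep}\int\frac{|\nabla g|^2}g\Big).$$
The posterior score is the prior score plus the likelihood score, and the two are uncorrelated. Therefore
$$E|\nabla\log f_{\mathcal C}(\theta)|^2=p^2/v+nE\operatorname{tr}J_1\le(1+\epsilon)np/8.$$
By Jensen's inequality,
$$E\log f_{\mathcal C}(\theta)\le\ell,\qquad\ell=\frac p2\log\frac{(1+\epsilon)n}{16\pi e}.$$

Let $\iota=\log\{f_{\mathcal C}(\theta)/f_0(\theta)\}$. Direct calculation gives $\ell-E\log f_0(\theta)=C_\epsilon p$, where $C_\epsilon=\frac12\log\{(1+\epsilon)/\epsilon\}$. Thus $E\iota\le C_\epsilon p$. The negative part of $\iota$ has mean at most $Ee^{-\iota}=1$. Markov's inequality gives
$$pr(\iota>C_\epsilon p+\epsilon p/2)\le\frac{C_\epsilon p+1}{C_\epsilon p+\epsilon p/2},$$
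which is bounded away from one. With probability tending to one, $\theta\in\Theta$ and $\log f_0(\theta)\le E\log f_0(\theta)+\epsilon p/2$.

Put $H=e^{\ell+\epsilon p}$, and define
$$\bar f(\theta)=f_{\mathcal C}(\theta)\,1\{\theta\in\Theta,\ f_{\mathcal C}(\theta)\le H\},\qquad\bar m=\int\bar f.$$
We have shown that $E\bar m\ge c_\epsilon>0$ for large $n$.

**Step 4: two posterior draws are rarely close.** Let $\varrho$ be the radius of the ball of volume $1/H$. The unit ball has volume at most $(2\pi e/p)^{p/2}$, so $\varrho\ge\varrho_0$. Consider
$$\iint\bar f(\theta)\bar f(\theta')\,1\{|\theta-\theta'|^2\le2(1-\epsilon)\varrho^2\}\,d\theta\,d\theta'.$$
By Riesz's inequality, this integral does not decrease when $\bar f$ is replaced by its symmetric decreasing rearrangement (Lieb & Loss, 2001, Theorem 3.7). A convolution of symmetric decreasing functions is symmetric decreasing. Since $\bar f\le H$ and $\int\bar f\le1$, each factor may then be replaced in turn by the uniform density on the ball of radius $\varrho$, again without decreasing the integral.

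Let $\eta,\eta'$ be independent and uniform on that ball. If $|\eta-\eta'|^2\le2(1-\epsilon)\varrho^2$, then either one of the squared norms is below $(1-\epsilon/2)\varrho^2$, or $\eta^\top\eta'\ge\epsilon\varrho^2/2$. The first possibility has probability at most $2(1-\epsilon/2)^{p/2}$. The second has probability at most $e^{-\epsilon^2p/8}$, by the spherical cap bound. For every $\mathcal C$, therefore,
$$\iint\bar f(\theta)\bar f(\theta')\,1\{|\theta-\theta'|^2\le2(1-\epsilon)\varrho_0^2\}\,d\theta\,d\theta'\le3e^{-\epsilon^2p/8}.\tag{21}$$

**Step 5: the treated units do not reveal the sign.** Condition on $\mathcal C$, and let $n_1\le n$ be the number of treated units. Let $E_0$ refer to the law of their records when $y=0$. Relative to that law, their likelihood integrated against $\bar f$ is
$$G_\omega=\int\bar f(\theta)\prod_{i:A_i=1}\{1+\omega\alpha Y_i(2Z_i^{(1)}-1)\sin(\nu\theta^\top X_i)\}\,d\theta.$$
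We have $E_0G_\omega=\bar m$ and
$$E_0(G_\omega-\bar m)^2=\iint\bar f(\theta)\bar f(\theta')\big[\{1+\alpha^2\chi(\theta,\theta')\}^{n_1}-1\big]\,d\theta\,d\theta',$$
where
$$\chi(\theta,\theta')=E\{\sin(\nu\theta^\top X)\sin(\nu\theta'^\top X)\}=\tfrac12\big(e^{-\nu^2|\theta-\theta'|^2/2}-e^{-\nu^2|\theta+\theta'|^2/2}\big).$$
Outside the set in (21), $\chi\le1/n$ by the choice of $\nu$. Inside it, $\chi\le1$. Hence
$$E_0(G_\omega-\bar m)^2\le e^{\alpha^2}-1+3\exp(n\alpha^2-\epsilon^2p/8)\to0.$$
The convergence holds because $n\alpha^2=n/\log^2n=o(p)$, and it is uniform in $\mathcal C$.

For any estimator $\check\psi$, the events $\{\check\psi\le0\}$ and $\{-\check\psi\le0\}$ cover the sample space. Under the prior it follows that
$$pr(\theta\in\Theta,\ \omega\check\psi\le0)\ge E\Big[\frac12\sum_\omega E_0\{G_\omega1(\omega\check\psi\le0)\}\Big]\ge\frac{E\bar m}2-o(1)\ge\frac{c_\epsilon}3.$$
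By (20), some law in $\mathcal P(d,h)$ therefore has $pr(|\check\psi-\psi|\ge\Delta)\ge c_\epsilon/3$.

Finally, $\nu=\{1+O(\epsilon)+o(1)\}(n\log n/h)^{1/2}$ and $\log(1/\alpha)=\log\log n=o(\nu)$. Since $\epsilon$ is arbitrary, this and $R_n\ge cn^{-1/2}$ give the lower bound in (6). In case (b), a small enough $\epsilon$ makes $n^{1/2}\Delta\to\infty$, which rules out uniform root-$n$ consistency. □

## Appendix 3
## Standard Errors and Computation

**Standard errors.** The derivative $\partial f/\partial\theta_j$ is $\pm fS_jV_j\sigma(-t_j)$, with the plus sign for $j\in\mathcal N$. By (7), its squared norm has mean at most $Cd_j$. The same bound holds at $\tilde\theta$, and the mean of the derivative is Lipschitz in the parameter. The estimate of $\mu_j$ thus has Euclidean error $O_p(s)$.

The estimate of $J_j$ is a sample second moment matrix of sub-Gaussian vectors. Its expectation is also Lipschitz in the parameter, so it has operator norm error $O_p(s)$. By (7), the estimate of $f+\varphi_1$ converges to that function in $L^4(P)$, in probability. The sample variance in an independent fold is therefore consistent. Since $P\varphi^4\le C$, Lyapunov's theorem and Theorem 2(a) give uniform asymptotic normality. The same argument applies to differences.

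**Computation.** I use the color-coding device of Alon, Yuster and Zwick (1995). Draw at random $D$ disjoint groups of $\lfloor m/D\rfloor$ training units, with empirical measures $\mathbb P^{(1)},\dots,\mathbb P^{(D)}$. Replace each monomial $\prod_{l\le r}Qf_l$ by the average of $\prod_{l\le r}\mathbb P^{(i_l)}f_l$ over distinct groups $i_1,\dots,i_r$. Averaged over the random grouping, this is the U-statistic of Section 4·1.

In the notation of Lemma 1, the term of degree $r$ now has second moment at most
$$\binom Dr^{-1}\lfloor m/D\rfloor^{-r}\|c_r\|^2\le e^Dr!\,\tau^{2r}\|c_r\|^2,$$
and terms of different degrees remain orthogonal. Average $\lceil ne^D\rceil$ independent groupings. By (18), the result differs from $\hat F$ by at most $Cs^2\Lambda^2/n$ in mean squared $L^2(P)$ norm. The estimate $\hat\psi$ therefore changes by at most $Cs\Lambda n^{-1/2}$ in root mean square on $\mathcal E$, which Theorem 1(b) absorbs. The mean is unchanged, so Theorem 1(a) also persists.

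To evaluate one grouping, introduce commuting symbols $z_1,\dots,z_D$ with $z_i^2=0$. Run the recursion (5) to order $\lambda^D$ with $Q=\sum_iz_i\mathbb P^{(i)}$, and form $w_D$. Then replace each product of $r$ distinct symbols by $(D-r)!/D!$. The algebra has dimension $2^D$, and $D=O(\log n)$. The total number of arithmetic operations is thus polynomial in $n$. □
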